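\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Bl}{\bm{\lambda}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

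\title{Geometric Periods for Stochastic Multi-Gradient Descent:\\ Objective-Independent Backpropagation Complexity\\ Without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-objective optimization (MOO) methods adapt the weights of their $S$ objectives so that none is sacrificed, and they usually pay $S$ backpropagations (BPs) for each adaptation. The PSMGD algorithm of Xu, Ju, Liu and Yang adapts the weights only periodically. It reaches $\epsilon$-Pareto stationarity in $\cO(\epsilon^{-4})$ steps for smooth non-convex objectives, with no guarantee for the individual objectives. We strengthen this theorem with an algorithm whose periods grow geometrically. For objectives that are only Lipschitz, it finds a $(\delta,\epsilon)$-Pareto stationary point at which, with high probability, no objective exceeds its initial value. It uses $\cO(\delta^{-1}\epsilon^{-3})$ BPs. This is the optimal count for a single objective, and $S$ does not appear in it, even in a logarithm. The weights are updated only $\tO(\epsilon^{-2})$ times, each time from two forward passes. The BP count becomes $\cO(\epsilon^{-4})$ with Lipschitz gradients, and $\tO(\epsilon^{-7/2})$ if the Hessians are Lipschitz as well. These upper bounds extend to noise of infinite variance. A lower bound shows that the number of samples used for weight updates is optimal up to logarithms, and that $\Omega(S\epsilon^{-2})$ BPs are necessary without the forward passes.
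\end{abstract}

\section{Introduction}

A model trained for several tasks has one parameter vector and many losses. Its training is an instance of multi-objective optimization (MOO):
\begin{equation}
\min_{\x\in\R^d}\ \F(\x):=[f_1(\x),\dots,f_S(\x)],
\end{equation}
where each $f_s$ is seen only through random samples. For weights $\Bl$ in the probability simplex, we write $G(\x,\Bl)=\sum_s\lambda_sf_s(\x)$.

Linear scalarization fixes $\Bl$ and spends one backpropagation (BP) per step, but it may lower one loss by raising another. Gradient manipulation methods adapt $\Bl$ to prevent this, at $S$ BPs per step. The PSMGD algorithm of \citet{xu} is a compromise that recomputes $\Bl$ once every $R$ steps. Their main theorem concerns smooth non-convex objectives with bounded values, gradients and variance. It bounds the average of $\E\|\nabla G(\x_t,\Bl_t)\|^2$ over $T$ steps by $\cO(1/\sqrt T)$, with constants polynomial in $S$.

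The theorem has three limitations. Smoothness excludes networks with ReLU units. For a fixed period, the number of weight updates grows linearly in $T$. Finally, constant weights satisfy the same conclusion, so the theorem does not show that adapting the weights protects any objective. We therefore ask: \emph{can every objective be protected, without smoothness and with few weight updates, at the BP cost of a single objective?}

We show that it can, by an algorithm that we call Geometric-Period Multi-Gradient Descent (GPMGD). Table~\ref{tab:rate} compares its guarantees with earlier ones. The results are as follows.

\begin{itemize}
\item We remove the smoothness assumption. GPMGD finds a $(\delta,\epsilon)$-Pareto stationary point $\hat\x$ with $\F(\hat\x)\le\F(\x_0)$ using $\cO(\delta^{-1}\epsilon^{-3})$ BPs, for every $S$ (Theorem~\ref{thm:ns}). At fixed $\epsilon$, the number of weight updates is polylogarithmic in the length of the run. With $\tO(\epsilon^{-4})$ more BPs, $\hat\x$ is $(\delta,\epsilon)$-stationary for one explicit scalarization (Theorem~\ref{thm:one}).
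\item In the setting of Xu et al., GPMGD keeps the rate $\cO(1/\sqrt T)$, has no $S$ in the constant, and protects every objective (Theorem~\ref{thm:sm}). With Lipschitz Hessians the rate improves to $\tO(T^{-4/7})$ (Theorem~\ref{thm:hess}).
\item We prove that any method that protects every objective with an objective-independent BP count must read the individual objectives on $\Omega(\epsilon^{-2}\log S)$ samples (Theorem~\ref{thm:lb}).
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Stochastic non-convex MOO with finite variance and constant failure probability.}
\label{tab:rate}
\smallskip
\begin{tabular}{llccc}
\toprule
Objectives & Algorithm & BP complexity & Weight updates & $\F(\hat\x)\le\F(\x_0)$\\
\midrule
Lipschitz & GPMGD & $\cO(\delta^{-1}\epsilon^{-3})$ & $\tO(\epsilon^{-2})$ & yes\\
\midrule
Lipschitz gradient & CR-MOGM, MoDo & $\cO(S\epsilon^{-4})$ & $\cO(\epsilon^{-4})$ & not stated\\
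 & PSMGD & $\cO((1+S/R)\epsilon^{-4})$ & $\cO(\epsilon^{-4}/R)$ & not stated\\
 & GPMGD & $\cO(\epsilon^{-4})$ & $\tO(\epsilon^{-2})$ & yes\\
\midrule
Also Lipschitz Hessian & GPMGD & $\tO(\epsilon^{-7/2})$ & $\tO(\epsilon^{-2})$ & yes\\
\bottomrule
\end{tabular}

\smallskip
\parbox{0.95\textwidth}{\footnotesize Here $\epsilon$ bounds the gradient norm, whereas in \citet{xu} it bounds the squared norm. The earlier BP counts are taken from that paper and may hide further factors of $S$. A weight update of GPMGD costs two forward passes.}
\end{table}

\section{Related works}

\textbf{1) Linear scalarization and single-objective rates.}
With fixed weights, every single-objective guarantee is a guarantee of Pareto stationarity. Building on \citet{zhang}, the online-to-non-convex conversion of \citet{cmo} finds a $(\delta,\epsilon)$-stationary point of a Lipschitz function with $\cO(\delta^{-1}\epsilon^{-3})$ stochastic gradients. It also gives $\cO(\epsilon^{-4})$ and $\cO(\epsilon^{-7/2})$ under first- and second-order smoothness. It has been extended to heavy tails by clipping \citep{lwz} and to known convex constraints \citep{bk,lty}. So stationarity alone, at the rates of Table~\ref{tab:rate}, is not new. Our contribution is to attain these rates together with the $S$ unknown, non-convex constraints $f_s(\hat\x)\le f_s(\x_0)$, which have no slack at the start and must hold exactly.

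\textbf{2) Gradient manipulation methods.}
With exact gradients, MGDA \citep{fs,des} decreases all objectives. Its stochastic versions, such as CR-MOGM \citep{zhou} and MoDo \citep{modo}, take $\cO(\epsilon^{-4})$ samples. Recent work sharpens the analysis of mini-batch MGDA \citep{chen26} and controls the distance to the common descent direction at each iterate \citep{hc}. \citet{clipvr} obtain $\cO(\epsilon^{-3})$ samples under mean-square generalized smoothness of the sample functions, which we do not assume. These analyses all need a form of smoothness, and the methods differentiate each objective separately. FAMO \citep{famo} instead updates decayed softmax logits from changes in the losses, and we borrow this idea.

\textbf{3) Non-smooth descent with exact information.}
\citet{gp} use Goldstein subdifferentials for multi-objective descent, and our stationarity measure comes from their work. \citet{gj} prove Goldstein-type rates for Lipschitz problems with functional constraints. Both works use exact function values and gradients.

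GPMGD plays the conversion of \citet{cmo} against exponential weights \citep{hedge}. Pairing online gradient descent with clipped multiplicative weights goes back to \citet{chw}, and our truncation inequality is of the kind used by \citet{catoni}. The new ingredients are the geometric period schedule, a stopping rule that loses no logarithm, and a weight stability bound that lets the conversion use second-order smoothness although the weights move.

\section{Geometric-period multi-gradient descent}

This section defines the goal and motivates the algorithm on an example. It then states the algorithm and its guarantees. Proofs are in the appendix.

\subsection{Preliminaries of MOO}

For a Lipschitz function $f$, let $\partial_\delta f(\x)$ be the closed convex hull of the gradients of $f$ at its points of differentiability within distance $\delta$ of $\x$. This set lies in the Goldstein $\delta$-subdifferential.

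\begin{defn}[Approximate Pareto stationarity]
Let
\[
P_\delta(\x)=\operatorname{dist}\Big(\mathbf 0,\operatorname{conv}\bigcup_{s}\partial_\delta f_s(\x)\Big),\qquad
Q_\delta(\x,\Bl)=\operatorname{dist}\big(\mathbf 0,\partial_\delta [G(\cdot,\Bl)](\x)\big).
\]
The point $\x$ is $(\delta,\epsilon)$-Pareto stationary if $P_\delta(\x)\le\epsilon$.
\end{defn}

For differentiable objectives, $P_\delta(\x)\le Q_\delta(\x,\Bl)\le\|\nabla G(\x,\Bl)\|$. The last quantity is the metric of \citet{xu}.

\begin{defn}[Harmless point]
A point $\x$ is harmless if $f_s(\x)\le f_s(\x_0)$ for every $s\in[S]$.
\end{defn}

\subsection{A pedagogical example}

Consider the one-dimensional case of the Fonseca problem used by Xu et al.:
\[
f_1(x)=1-e^{-(x-1)^2},\qquad f_2(x)=1-e^{-(x+1)^2},\qquad x_0=0.
\]

\emph{Observation 1: minimizing a fixed scalarization can force harm.}
The only harmless point is $0$, since $\max\{|x-1|,|x+1|\}>1$ elsewhere. Every scalarization has second derivative $-2/e$ at $0$. Hence every local minimizer of every scalarization harms an objective, although it makes the metric $\|\nabla G\|$ vanish.

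\emph{Observation 2: progress permits longer periods.}
In the example, the very first move does harm, so the objectives must be watched closely at the start. In a problem where all objectives have already fallen by $A$, however, a $\Gamma$-Lipschitz objective cannot return to its initial value within distance $A/\Gamma$. This suggests periods proportional to the progress made so far. If progress is steady, such periods grow geometrically.

\subsection{GPMGD}\label{sec:alg}

The algorithm uses two kinds of query, each with fresh randomness. The constants $\Gamma$ and $q$ are those of Assumption~\ref{as:mom} below.

A \emph{BP} at $(\x,\Bl)$ returns $\sum_s\lambda_s\nabla f_s(\x,\xi)$. A \emph{probe} at $(\x,\y)$ returns $\mathbf Y\in\R^S$ with
\begin{equation}\label{eq:probe}
\E Y_s=f_s(\y)-f_s(\x),\qquad \E|Y_s|^q\le\Gamma^q\|\y-\x\|^q\qquad(s\in[S]).
\end{equation}
In learning problems, $\nabla f_s(\cdot,\xi)$ is the gradient of a sample loss $f_s(\cdot,\xi)$. Two forward passes on one sample then give
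\[
Y_s=f_s(\y,\xi)-f_s(\x,\xi)=\int_0^1\ip{\nabla f_s(\x+r(\y-\x),\xi)}{\y-\x}\,dr
\]
for all $s$ at once, and \eqref{eq:probe} follows from Fubini's theorem and Jensen's inequality. Our BP counts refer to this implementation. If loss values are unavailable, evaluating the integrand at a uniform random $r$ gives a probe for $S$ BPs.

Given an accuracy $\epsilon\in(0,\Gamma]$ and a failure probability $p\in(0,1)$, set
\begin{equation}\label{eq:par}
\omega=\frac{\epsilon}{2500},\quad \kappa=\Big(\frac\Gamma\omega\Big)^{\frac q{q-1}},\quad C=\omega\kappa,\quad m=\log\frac8p,\quad M=\lceil\kappa m\rceil,\quad \beta=\frac1{\kappa\ell}.
\end{equation}
The remaining inputs form a \emph{schedule}: a logarithmic factor $\ell$, an offset $t_*>0$, block lengths $0<\delta_1\le\dots\le\delta_K$, and coefficients $\Lambda_k\ge0$. The proof of each theorem specifies its schedule. In the basic one, $t_*=\delta_k=\delta$ and $\Lambda_k=0$.

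We index the iterates by a real time $t$. They follow a piecewise linear path $\x(t)$ whose velocity $\bu(t)$ lies in the unit ball. Time is partitioned in two ways.
\begin{itemize}
\item \emph{Block} $k$ is $[t_{k-1},t_k)$, where $t_k=\delta_1+\dots+\delta_k$. It consists of $M$ equal \emph{steps}. The velocity is constant on each step.
\item \emph{Period} $j$ is $[\tau_{j-1},\tau_j)$, where $\tau_j=t_*((1+\beta)^j-1)$. Its length is $r_j=\beta(t_*+\tau_{j-1})$. The weights $\Bl(t)$ equal a constant $\Bl_j$ on it.
\end{itemize}
The two partitions need not be aligned. For large $S$ the first periods are shorter than a step, and this is how $S$ stays out of the BP count.

Let $\bar\Bl_k$ be the time average of $\Bl(t)$ over block $k$, and let
\[
V_k=\sum_{j:\ t_{k-1}<\tau_j<t_k}\|\Bl_{j+1}-\Bl_j\|_1
\]
be the movement of the weights inside that block. For a sequence $X=(X_k)$ write $A_n(X)=t_n^{-1}\sum_{k\le n}\delta_kX_k$. Let $\Pi$ be the projection onto the unit ball, and let $[y]$ be $y$ truncated to $[-1,1]$.

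\begin{algorithm}[t]
\caption{Geometric-Period Multi-Gradient Descent (GPMGD)}
\label{algo}
\begin{algorithmic}[1]
\STATE Set $\x(0)=\x_0$, $\bu=\mathbf 0$, $\z=\mathbf 0\in\R^S$. Move with velocity $\bu$ and keep $\Bl=\operatorname{softmax}(\z)$.
\FOR{each time in $(0,t_K]$ at which a step or a period ends, in increasing order}
\STATE If a step ends, draw $\vartheta$ uniformly in it and let $\tilde\g$ be a BP at $(\x(\vartheta),\Bl(\vartheta))$. Set
\[\g=\tilde\g\min\{1,C/\|\tilde\g\|\},\qquad \bu\leftarrow\Pi(\bu-\g/C).\]
\STATE If period $j$ ends, let $\mathbf Y_j$ be a probe at $(\x(\tau_{j-1}),\x(\tau_j))$. Set
\[c_{j,s}=[Y_{j,s}/(Cr_j)]\quad(s\in[S]),\qquad \z\leftarrow(\z+\bc_j)/(1+\beta).\]
\STATE If block $n$ ends, reset $\bu=\mathbf 0$ and let $\hat\g_n$ be the mean of its $M$ vectors $\g$. Call the block \emph{quiet} if $\|\hat\g_n\|\le36\omega$. If the quiet blocks have total length at least $t_n/2$, set $\hat n=n$ and \emph{stop} the loop.
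\ENDFOR
\STATE If the loop was never stopped, return $\x_0$ with uniform weights.
\STATE Among the quiet blocks $k\le\hat n$ with $\Lambda_kV_k\le4A_{\hat n}(\Lambda V)$, draw $\hat k$ with probability proportional to $\delta_k$.
\STATE Return $\hat\Bl=\bar\Bl_{\hat k}$, together with $\hat\x=\x(t_{\hat k-1})$ if $t_{\hat k-1}\ge t_*$ and $\hat\x=\x_0$ otherwise.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{algo} gives the method. The velocity learns to decrease the weighted loss, while the weights shift toward the objectives that have fallen least.

\subsection{Convergence analysis}

\begin{assumption}[Bounded moment]\label{as:mom}
Each $f_s$ is differentiable. There are $q\in(1,2]$ and $\Gamma>0$ such that $\E\nabla f_s(\x,\xi)=\nabla f_s(\x)$ and $\E\|\nabla f_s(\x,\xi)\|^q\le\Gamma^q$ for all $\x$ and $s$.
\end{assumption}

\begin{assumption}[Bounded common improvement]\label{as:gap}
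$\sup_\x\min_s\,(f_s(\x_0)-f_s(\x))\le\Delta<\infty$.
\end{assumption}

Assumption~\ref{as:mom} makes each $f_s$ $\Gamma$-Lipschitz and asks for no continuity of the gradients. Remark~\ref{rem:nd} removes differentiability. Assumption~\ref{as:gap} bounds the merit function of \citet{tfy} at $\x_0$. It holds with $\Delta=G(\x_0,\Bl)-\inf G(\cdot,\Bl)$ for any $\Bl$ for which this is finite. The hypotheses of \citet{xu}, with gradient bound $H$, variance $\sigma^2$ and $|f_s|\le F$, imply both assumptions with $q=2$, $\Gamma^2=H^2+\sigma^2$ and $\Delta=2F$.

Write $\kappa_\epsilon=(\Gamma/\epsilon)^{q/(q-1)}$, which is $\Gamma^2/\epsilon^2$ for finite variance. In the theorems, $\cO$ hides constants that depend only on $q$, and $\tO$ also hides powers of logarithms of $S$, $1/p$ and the problem parameters. All query bounds hold on every run.

\begin{theorem}[Non-Smooth Non-Convex Functions]\label{thm:ns}
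Let Assumptions~\ref{as:mom} and~\ref{as:gap} hold, and let $\delta>0$. With the basic schedule and $K=\cO(\Delta/(\delta\epsilon)+\log(e\Gamma/\epsilon))$, the output of GPMGD satisfies
\[
\E P_\delta(\hat\x)^2\le\epsilon^2,\qquad \PP(\hat\x\text{ is harmless})\ge1-p.
\]
The number of BPs is
\begin{equation}\label{eq:bp}
\cO\Big(\Big(\frac{\Delta}{\delta\epsilon}+\log\frac{e\Gamma}\epsilon\Big)\,\kappa_\epsilon\log\frac ep\Big),
\end{equation}
and the number of probes is $\cO\big(\kappa_\epsilon\log\frac{SK\Gamma}{p\epsilon}\,\log K\big)$. Moreover, with probability at least $1-p$,
\[
f_s(\x(t_n))\le f_s(\x_0)-n\delta\epsilon/1250
\]
for every objective $s$ and every block $n$ before the stopping block.
\end{theorem}

The measure $P_\delta$ may combine different weights at different points. The next theorem certifies one weight vector, as the metric of Xu et al.\ does.

\begin{theorem}[Non-Smooth Functions, One Scalarization]\label{thm:one}
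Under Assumptions~\ref{as:mom} and~\ref{as:gap}, there is a schedule for which $\E Q_\delta(\hat\x,\hat\Bl)^2\le\epsilon^2$ and $\hat\x$ is harmless with probability at least $1-p$. The number of BPs is \eqref{eq:bp} plus $\tO(\kappa_\epsilon^2)$, and the number of probes is $\tO(\kappa_\epsilon)$.
\end{theorem}

\begin{theorem}[Smooth Functions]\label{thm:sm}
Let Assumptions~\ref{as:mom} and~\ref{as:gap} hold, and let each $\nabla f_s$ be $L$-Lipschitz. There is a schedule for which $\E\|\nabla G(\hat\x,\hat\Bl)\|^2\le\epsilon^2$ and $\hat\x$ is harmless with probability at least $1-p$. It uses $\tO(\kappa_\epsilon)$ probes and
\[
\cO\Big(\Big(\frac{L\Delta}{\epsilon^2}+\log\frac{e\Gamma}\epsilon\Big)\,\kappa_\epsilon\log\frac ep\Big)\quad\text{BPs}.
\]
\end{theorem}

\begin{theorem}[Second-Order Smooth Functions]\label{thm:hess}
In the setting of Theorem~\ref{thm:sm}, let each $\nabla^2f_s$ also be $L_2$-Lipschitz. When $\hat k>2\Gamma/\omega$, replace $\hat\x$ by the time average of $\x(t)$ over block $\hat k$. There is a schedule for which $\E\|\nabla G(\hat\x,\hat\Bl)\|^2\le\epsilon^2$ and $\hat\x$ is harmless with probability at least $1-p$. It has $\ell=\tO(1)$, and it uses $\tO(\kappa_\epsilon)$ probes and
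\[
\cO\Big(\Big(\frac{\Delta\sqrt{L_2}+\sqrt{\Delta L\Gamma\ell}}{\epsilon^{3/2}}+\log\frac{e\Gamma}\epsilon\Big)\,\kappa_\epsilon\log\frac ep\Big)\quad\text{BPs}.
\]
\end{theorem}

For the lower bound we allow stronger queries. A BP may use any weights $\w\in\R^S$. A \emph{full query} reveals the whole function $\F(\cdot,\xi)$ for a fresh sample $\xi$, and so it can simulate a probe.

\begin{theorem}[Lower Bound]\label{thm:lb}
Let $S\ge81$, $\delta>0$, $0<\epsilon\le\Gamma/4$ and $\Delta\ge4\delta\epsilon$. Suppose a randomized algorithm makes at most $T$ BPs and $N$ full queries. Suppose also that it returns a harmless $(\delta,\epsilon)$-Pareto stationary point with probability at least $2/3$ on every instance satisfying Assumptions~\ref{as:mom} and~\ref{as:gap} with $q=2$ and $d=1$. Then
\[
N\ge\frac{\Gamma^2\log S}{128\,\epsilon^2}\qquad\text{or}\qquad T\ge\frac{S^{1/4}\,\Gamma^2}{576\,\epsilon^2}.
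\]
If $N=0$, then $T\ge S\Gamma^2/(144\epsilon^2)$.
\end{theorem}

\begin{remark}[Rates and optimality]
Take $q=2$, constant $p$ and small $\epsilon$.

1) In terms of the number $T$ of BPs, Theorem~\ref{thm:sm} gives $\E\|\nabla G\|^2=\cO(\Gamma\sqrt{L\Delta/T})$, and Theorem~\ref{thm:hess} gives $\tO(T^{-4/7})$.

2) For one objective and a stochastic gradient oracle, the order $\delta^{-1}\epsilon^{-3}$ is optimal when $\epsilon=\cO(\delta)$ \citep{cmo}. The order $\epsilon^{-4}$ is optimal for smooth functions \citep{arj23}. With Lipschitz Hessians, $\epsilon^{-7/2}$ is optimal among zero-respecting algorithms \citep{arj20}. Protecting all $S$ objectives thus changes none of the three exponents.

3) Run with accuracy $\epsilon/3$ and $p=1/6$, GPMGD meets the requirement of Theorem~\ref{thm:lb}, by Markov's inequality. For large $S$, its number of probes is therefore optimal up to logarithms among methods whose BP count does not grow with $S$.

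4) If probes are implemented by gradients, Theorem~\ref{thm:ns} uses $\cO(\delta^{-1}\epsilon^{-3})+\tO(S\epsilon^{-2})$ BPs in total. By the case $N=0$ of Theorem~\ref{thm:lb}, the second term is then necessary up to logarithms.
\end{remark}

\begin{remark}[Non-differentiable objectives]\label{rem:nd}
Theorems~\ref{thm:ns} and~\ref{thm:one} extend to $\Gamma$-Lipschitz objectives with locally Lipschitz sample losses, when the moment conditions hold for almost every $\x$. As in \citet[Proposition 2]{cmo}, apply them to the differentiable functions $\tilde f_s(\x)=\E f_s(\x+\eta\mathbf v)$, where $\mathbf v$ is uniform in the unit ball and $\eta=\omega\delta/(2\Gamma)$. Each query is shifted by a fresh $\eta\mathbf v$, with the same shift at both ends of a probe. Since $|\tilde f_s-f_s|\le\omega\delta/2$, the bound $\Delta$ grows by at most $\omega\delta$. By Lemma~\ref{lem:main}(a), with probability at least $1-p$ the output either is $\x_0$ or lowers every $\tilde f_s$ by at least $2\omega t_*\ge\omega\delta$. It is then harmless for $\F$. Stationarity holds for $\F$ with radius $\delta+\eta\le2\delta$.
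\end{remark}

\section{Conclusion}

With geometrically growing periods, a multi-gradient method can protect every objective at the BP cost of a single objective, and it needs no smoothness to do so. The protection is relative to the starting point, so an individual step may still raise a loss. The bounds depend on the moment $\Gamma$ and are not sharp when the noise is much smaller than the gradients. The schedules require the problem constants, the numerical constants are not optimized, and we report no experiments. We have not revisited the convex theorems of \citet{xu}. It remains open whether the factor $\sqrt\ell$ in Theorem~\ref{thm:hess} and the additive term in Theorem~\ref{thm:one} are necessary.

\appendix
\section{Proof}

\subsection{Notation}

For the analysis, let the process run through all $K$ blocks, whether or not it has been stopped. The queries occur in a deterministic order, and $\E'$ denotes expectation conditional on everything before the current query. When a step or period ends, the path and the weights over that interval are already determined by earlier queries. They are therefore constants under $\E'$. Let $\cF_k$ be generated by the queries at times up to and including $t_k$.

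Define
\[
\h(t)=\nabla G(\x(t),\Bl(t)),\qquad \bar\h_k=\frac1{\delta_k}\int_{t_{k-1}}^{t_k}\h(t)\,dt,\qquad W(t)=\int_0^t\ip{\h(r)}{\bu(r)}\,dr.
\]
From \eqref{eq:par} and $q/(q-1)\ge2$ we have
\begin{equation}\label{eq:id}
\Gamma^qC^{1-q}=\omega,\qquad (\Gamma/C)^q=1/\kappa,\qquad \Gamma^2\le\omega^2\kappa,\qquad C/M\le\omega/m,\qquad m\ge2.
\end{equation}
A schedule is \emph{admissible} if
\begin{equation}\label{eq:adm}
\sum_{k\le K}\Big(\frac{\delta_k}{t_k}\Big)^2\le4,\qquad
t_K\ge\max\Big\{t_*,\ \frac\Delta\omega,\ 2\delta_K\log\frac\Gamma\omega\Big\},\qquad
\ell\ge\log\frac{4SK\Gamma^2}{p\,\omega^2}.
\end{equation}

In each schedule below, $\ell$ is the least positive integer that satisfies the last condition. Where $K$ depends on $\ell$, it obeys $K\le K'\ell^2$ with $K'$ polynomial in the problem parameters. So this $\ell$ exists and is $\cO(\log(SK'\Gamma/(p\omega)))$. Each schedule also has $t_K\le K^2t_*$. Since $\log(1+\beta)\ge\beta/2$, the algorithm makes at most
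\begin{equation}\label{eq:cost}
KM\ \text{BPs}\qquad\text{and}\qquad 2\kappa\ell\log(1+K^2)\ \text{probes}.
\end{equation}

\subsection{Auxiliary Lemmas}

Throughout this subsection, Assumptions~\ref{as:mom} and~\ref{as:gap} hold and the schedule is admissible. The first lemma records a Chernoff bound and an inequality of H\'ajek--R\'enyi type. Both are standard.

\begin{lemma}\label{lem:mart}
(a) Let $Z_i$ be a finite adapted sequence with $\E[e^{Z_i}\mid\text{past}]\le1$, and let $0\le a_i\le a$ be deterministic. Then $\PP(\sum_ia_iZ_i>ay)\le e^{-y}$.

(b) Let $X_k\ge0$ be $\cF_k$-measurable with $\E[X_k^2\mid\cF_{k-1}]\le v^2$. Then $\|\max_{n\le K}A_n(X)\|_{L^2}\le9v$.
\end{lemma}

\begin{proof}
(a) Jensen's inequality gives $\E[e^{a_iZ_i/a}\mid\text{past}]\le1$. Multiply these bounds and apply Markov's inequality.

(b) The martingale $U_n=\sum_{k\le n}(\delta_k/t_k)(X_k-\E[X_k\mid\cF_{k-1}])$ has $\E U_K^2\le4v^2$ by \eqref{eq:adm}. Doob's inequality gives $\|\max_n|U_n|\|_{L^2}\le4v$. Summation by parts gives
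\[
\sum_{k\le n}t_k(U_k-U_{k-1})=t_nU_n-\sum_{k\le n}\delta_kU_{k-1}\le2t_n\max_k|U_k|.
\]
Hence $A_n(X)\le v+2\max_k|U_k|$ for every $n$.
\end{proof}

\begin{lemma}[The velocity decreases the weighted loss]\label{lem:dir}
For each $n\le K$, with probability at least $1-e^{-mt_n/\delta_n}$,
\[
W(t_n)\le-\sum_{k\le n}\delta_k\|\hat\g_k\|+6\omega t_n.
\]
Moreover, the errors $e_k=\|\hat\g_k-\bar\h_k\|$ satisfy $\E[e_k^4\mid\cF_{k-1}]\le(3\omega)^4$.
\end{lemma}

\begin{proof}
Fix a block $k$. For its $i$-th step, let $\bu_i$ be the velocity, $\h_i$ the time average of $\h(t)$, and $\tilde\g_i,\g_i$ the BP and its clipped version. Then $\E'\tilde\g_i=\h_i$, and $\E'\|\tilde\g_i\|^q\le\Gamma^q$ by convexity. By \eqref{eq:id},
\begin{equation}\label{eq:clip}
\|\E'\g_i-\h_i\|\le\Gamma^qC^{1-q}=\omega,\qquad \E'\|\g_i\|^2\le\Gamma^qC^{2-q}=\omega C.
\end{equation}

We use the regret argument of \citet{zink}. For a unit vector $\w$,
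\[
\|\bu_{i+1}-\w\|^2\le\|\bu_i-\w\|^2-\tfrac2C\ip{\g_i}{\bu_i-\w}+\tfrac1{C^2}\|\g_i\|^2,
\]
where $\bu_{M+1}$ is the value before the reset. Sum over $i$, use $\bu_1=\mathbf 0$, and take $\w$ opposite to $\hat\g_k$. This gives
\begin{equation}\label{eq:ogd}
\sum_{i\le M}\ip{\h_i}{\bu_i}\le-M\|\hat\g_k\|+\frac C2+\sum_{i\le M}X_i,\qquad X_i:=\ip{\h_i-\g_i}{\bu_i}+\frac{\|\g_i\|^2}{2C}.
\end{equation}
By \eqref{eq:clip}, $\E'X_i\le3\omega/2$. The variable $y=(X_i-\ip{\h_i}{\bu_i})/(2C)$ satisfies $|y|\le3\|\g_i\|/(4C)\le1$, so $\E'e^y\le\exp(\E'y+\E'y^2)$. Therefore
\[
\E'e^{X_i/(2C)}\le\exp\Big(\frac{3\omega}{4C}+\frac{9\omega}{16C}\Big)\le e^{3\omega/(2C)}.
\]
Apply Lemma~\ref{lem:mart}(a) to $Z_i=(X_i-3\omega)/(2C)$ over all steps of the first $n$ blocks. A step of block $k$ gets the coefficient $2C\delta_k/M\le2\omega\delta_n/m$. With probability at least $1-e^{-mt_n/\delta_n}$, the sum of $(\delta_k/M)(X_i-3\omega)$ over these steps is at most $2\omega t_n$. Now multiply \eqref{eq:ogd} by $\delta_k/M$ and sum over $k\le n$. The left side becomes $W(t_n)$, and the error terms total at most $(1+3+2)\omega t_n$.

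For the second claim, let $\bm\zeta_i=\g_i-\E'\g_i$ and $\bn_i=\bm\zeta_1+\dots+\bm\zeta_i$. Then $\|\bm\zeta_i\|\le2C$ and $\E'\|\bm\zeta_i\|^2\le\omega C$. Expand the fourth power and use $4ab^3\le2a^2b^2+2b^4$ to get
\[
\E'\|\bn_i\|^4\le\|\bn_{i-1}\|^4+8\|\bn_{i-1}\|^2\,\E'\|\bm\zeta_i\|^2+3\E'\|\bm\zeta_i\|^4.
\]
Since $\E[\|\bn_{i-1}\|^2\mid\cF_{k-1}]\le(i-1)\omega C$ and $C\le M\omega$,
\[
\E[\|\bn_M\|^4\mid\cF_{k-1}]\le4M^2\omega^2C^2+12M\omega C^3\le16M^4\omega^4.
\]
Finally, $e_k\le\omega+\|\bn_M\|/M$ by \eqref{eq:clip}, and Minkowski's inequality gives the claim.
\end{proof}

\begin{lemma}[Every objective follows the weighted loss]\label{lem:wt}
For each fixed $t\in[t_*,t_K]$, with probability at least $1-2Se^{-\ell}$,
\[
f_s(\x(t))-f_s(\x_0)\le W(t)+10\omega t\qquad\text{for all }s\in[S].
\]
\end{lemma}

\begin{proof}
Let $\tau_J\le t<\tau_{J+1}$ and $b=t_*+\tau_J\le2t$. Put $a_j=Cr_j$ and $\mathbf D_j=\F(\x(\tau_j))-\F(\x(\tau_{j-1}))$. Let $\z_j$ be the logits during period $j$. Since $a_{j+1}=(1+\beta)a_j$, we have $a_{J+1}\z_{J+1}=\sum_{j\le J}a_j\bc_j$.

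Consider the potential $\Phi_j=a_j\log(\frac1S\sum_se^{z_{j,s}})$, for which $\Phi_1=0$. Concavity of $x\mapsto x^{1/(1+\beta)}$ gives
\[
\Phi_{j+1}\le a_j\log\Big(\frac1S\sum_se^{z_{j,s}+c_{j,s}}\Big)=\Phi_j+a_j\log\ip{\Bl_j}{e^{\bc_j}}.
\]
Also $\Phi_{J+1}\ge a_{J+1}(z_{J+1,s}-\log S)$. Hence, for every $s$,
\begin{equation}\label{eq:hedge}
\sum_{j\le J}a_jc_{j,s}\le a_{J+1}\log S+\sum_{j\le J}a_j\log\ip{\Bl_j}{e^{\bc_j}}.
\end{equation}

Every real $y$ satisfies $e^{[y]}\le1+y+|y|^q$. For $|y|\le1$ this follows from $e^y\le1+y+y^2$. The right side is at least $3$ for $y>1$, and at least $1$ for $y<-1$. The path has speed at most $1$, so \eqref{eq:probe} and \eqref{eq:id} give $\E'|Y_{j,s}/a_j|^q\le1/\kappa$. Therefore
\[
\E'e^{\pm c_{j,s}}\le1\pm D_{j,s}/a_j+1/\kappa.
\]
It follows that each of the variables
\[
Z_j^0=\log\ip{\Bl_j}{e^{\bc_j}}-\frac{\ip{\Bl_j}{\mathbf D_j}}{a_j}-\frac1\kappa,\qquad
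Z_j^s=\frac{D_{j,s}}{a_j}-c_{j,s}-\frac1\kappa\quad(s\in[S])
\]
has $\E'e^{Z}\le1$. By Lemma~\ref{lem:mart}(a), with probability at least $1-(S+1)e^{-\ell}$ we have $\sum_{j\le J}a_jZ^s_j\le a_{J+1}\ell$ for all $s=0,\dots,S$.

Insert these bounds in \eqref{eq:hedge}. Use $a_j/\kappa=\omega r_j$, $a_{J+1}=\omega b/\ell$ and $\log S\le\ell$. Also $\sum_{j\le J}\ip{\Bl_j}{\mathbf D_j}=W(\tau_J)$, because the weights are constant on each period. We obtain
\[
f_s(\x(\tau_J))-f_s(\x_0)=\sum_{j\le J}D_{j,s}\le W(\tau_J)+2\omega\tau_J+3\omega b.
\]
Between $\tau_J$ and $t$, the difference $f_s(\x(\cdot))-W(\cdot)$ changes by at most $2\Gamma r_{J+1}=2\Gamma b/(\kappa\ell)\le\omega b$. The total error is at most $2\omega t+4\omega b\le10\omega t$.
\end{proof}

\citet{xu} observed empirically that dynamic weights move slowly. For the present update rule this can be proved.

\begin{lemma}[Stability of the weights]\label{lem:stab}
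Let $J_k$ be the number of times $\tau_j$ in $(t_{k-1},t_k)$. Then
\[
J_k<1+\frac{\delta_k}{\beta(t_*+t_{k-1})},\qquad
\E[V_k^2\mid\cF_{k-1}]^{1/2}\le\frac{6\Gamma J_k}{C}+6\sqrt{\frac{J_k}\kappa}.
\]
\end{lemma}

\begin{proof}
Consecutive times $\tau_j$ in the block are more than $\beta(t_*+t_{k-1})$ apart, which gives the first bound.

Split an update into two parts through $\Bl'=\operatorname{softmax}(\z_j+\bc_j)$, and put $b_j=\sum_s\lambda_{j,s}|c_{j,s}|$. The vector $(\lambda_{j,s}e^{c_{j,s}})_s$ is within $2b_j$ of $\Bl_j$ in the $1$-norm, because $|e^c-1|\le2|c|$ on $[-1,1]$. Normalizing it moves it by at most another $2b_j$. So $\|\Bl'-\Bl_j\|_1\le4b_j$.

Next, with $\alpha=1/(1+\beta)$,
\[
\lambda_{j+1,s}=\frac{(\lambda'_s)^\alpha}{\sum_i(\lambda'_i)^\alpha}\ge S^{\alpha-1}\lambda'_s.
\]
Thus $\|\Bl_{j+1}-\Bl'\|_1\le2(1-S^{\alpha-1})\le2\beta\log S\le2/\kappa$.

By \eqref{eq:probe}, $\E'b_j\le\Gamma/C$. Since $[y]^2\le|y|^q$, also $\E'b_j^2\le1/\kappa$. As $1/\kappa\le\Gamma/C$, the movement $\nu_j=\|\Bl_{j+1}-\Bl_j\|_1$ satisfies $\E'\nu_j\le6\Gamma/C$ and $\E'\nu_j^2\le36/\kappa$. Write $V_k=\sum_j\E'\nu_j+\sum_j(\nu_j-\E'\nu_j)$. The terms of the second sum are orthogonal, and the claim follows.
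\end{proof}

\begin{lemma}[Descent and stopping]\label{lem:main}
Let $\mathcal E$ be the event that the loop is stopped, and set $\hat n=K+1$ outside $\mathcal E$.
\begin{itemize}
\item[(a)] With probability at least $1-p$, we have $f_s(\x(t_n))\le f_s(\x_0)-2\omega t_n$ for all $s$ and all $n<\hat n$ with $t_n\ge t_*$. On this event the output of Algorithm~\ref{algo} is harmless.
\item[(b)] $\PP(\mathcal E^c)\le\omega^2/\Gamma^2$.
\item[(c)] The index $\hat k$ is well defined on $\mathcal E$, and $\E[\|\bar\h_{\hat k}\|^2\mathbf 1_{\mathcal E}]\le(54\omega)^2$.
\item[(d)] If $\E[(\Lambda_kV_k)^2\mid\cF_{k-1}]\le v^2$ for all $k$, then $\E[(\Lambda_{\hat k}V_{\hat k})^2\mathbf 1_{\mathcal E}]\le(36v)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
If $n<\hat n$, the blocks up to $n$ that are not quiet have total length more than $t_n/2$. Hence $\sum_{k\le n}\delta_k\|\hat\g_k\|\ge18\omega t_n$. If the conclusions of Lemmas~\ref{lem:dir} and~\ref{lem:wt} also hold at $t_n$, then
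\begin{equation}\label{eq:desc}
f_s(\x(t_n))-f_s(\x_0)\le(-18+6+10)\omega t_n=-2\omega t_n\qquad\text{for all }s.
\end{equation}

(a) Since $e^{x-1}\ge x$ and $m\ge2$,
\[
\sum_ne^{-mt_n/\delta_n}\le e^{-m}\sum_n(\delta_n/t_n)^2\le4e^{-m}=p/2.
\]
Also $2SKe^{-\ell}\le p/2$. A union bound proves the inequality. The output is either $\x_0$ or one of the points that the inequality covers.

(b) The two lemmas hold at $t_K$ except with probability at most $(\omega/\Gamma)^4+\omega^2/(2\Gamma^2)\le\omega^2/\Gamma^2$, by \eqref{eq:adm}. If they hold and the loop is not stopped, then \eqref{eq:desc} lowers every objective by at least $2\omega t_K>\Delta$. This contradicts Assumption~\ref{as:gap}.

(c) The blocks $k\le\hat n$ with $\Lambda_kV_k>4A_{\hat n}(\Lambda V)$ have total length at most $t_{\hat n}/4$. So the eligible blocks have total length at least $t_{\hat n}/4$, and block $k$ is drawn with probability at most $4\delta_k/t_{\hat n}$. Apply Lemma~\ref{lem:mart}(b) with $X_k=e_k^2$ and $v=9\omega^2$:
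\[
\E[e_{\hat k}^2\mathbf 1_{\mathcal E}]\le4\,\E\max_nA_n(X)\le(18\omega)^2.
\]
Block $\hat k$ is quiet, so $\|\bar\h_{\hat k}\|\le36\omega+e_{\hat k}$.

(d) By construction, $\Lambda_{\hat k}V_{\hat k}\le4\max_nA_n(\Lambda V)$. Apply Lemma~\ref{lem:mart}(b).
\end{proof}

All three stationarity measures are at most $\Gamma$. By part (b), the event $\mathcal E^c$ adds at most $\omega$ to their $L^2$ norms. In the proofs below we therefore bound the measures on $\mathcal E$ and add $\omega$.

\subsection{Proof for Non-Smooth Functions}

\begin{proof}[Proof of Theorem~\ref{thm:ns}]
Take
\[
t_*=\delta_k=\delta,\qquad \Lambda_k=0,\qquad K=\Big\lceil\frac\Delta{\omega\delta}+2\log\frac\Gamma\omega\Big\rceil.
\]
This schedule is admissible because $\sum_kk^{-2}<4$. On $\mathcal E$, the point $\hat\x$ is the start of block $\hat k$, and the path stays within $\delta$ of it during that block. Hence $\bar\h_{\hat k}$ lies in the compact convex set $\operatorname{conv}\bigcup_s\partial_\delta f_s(\hat\x)$. Lemma~\ref{lem:main}(c) gives $\|P_\delta(\hat\x)\|_{L^2}\le55\omega\le\epsilon$. Lemma~\ref{lem:main}(a) gives harmlessness and the descent inequality, and \eqref{eq:cost} gives the query counts. Neither $K$ nor $M$ depends on $S$.
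\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Here the blocks are no longer than the periods. Take
\[
t_*=\delta/2,\qquad \delta_k=t_*\min\{\beta(1+\beta)^{k-1},1\},\qquad \Lambda_k=\Gamma.
\]
Let $k_0$ be the last index with $\beta(1+\beta)^{k_0-1}\le1$, so that $k_0\le1+2\beta^{-1}\log\beta^{-1}$. Set
\[
K=k_0+\Big\lceil\frac{2\Delta}{\omega\delta}+2\log\frac\Gamma\omega\Big\rceil.
\]
For $k\le k_0$,
\[
\frac{\delta_k}{t_k}=\frac{\beta(1+\beta)^{k-1}}{(1+\beta)^k-1}\le\beta+\frac1k.
\]
For $k>k_0$ we have $\delta_k/t_k\le1/(k-k_0)$. Since $\beta\le10^{-6}$,
\[
\sum_k(\delta_k/t_k)^2\le\big(\beta\sqrt{k_0}+\pi/\sqrt6\big)^2+\pi^2/6<4.
\]
The condition on $t_K$ follows from $t_K\ge(K-k_0)t_*$. So the schedule is admissible.

From $\delta_1=\beta t_*$ and $\delta_{k+1}-\delta_k\le\beta\delta_k$ we get $\delta_k\le\beta(t_*+t_{k-1})$. Lemma~\ref{lem:stab} then gives $J_k\le1$. Together with \eqref{eq:id}, it also gives $\E[(\Gamma V_k)^2\mid\cF_{k-1}]\le(12\omega)^2$.

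During block $\hat k$ the path stays within $t_*+\delta_{\hat k}\le\delta$ of $\hat\x$, in both cases of the output rule. Also $\|\Bl(t)-\hat\Bl\|_1\le V_{\hat k}$ throughout the block. So the block average of $\nabla G(\x(t),\hat\Bl)$ lies in $\partial_\delta[G(\cdot,\hat\Bl)](\hat\x)$ and is within $\Gamma V_{\hat k}$ of $\bar\h_{\hat k}$. By Lemma~\ref{lem:main}(c) and (d),
\[
\|Q_\delta(\hat\x,\hat\Bl)\|_{L^2}\le(54+36\cdot12+1)\omega\le\epsilon.
\]
Harmlessness is Lemma~\ref{lem:main}(a). The counts follow from \eqref{eq:cost}, since $k_0M=\tO(\kappa_\epsilon^2)$.
\end{proof}

\subsection{Proof for Smooth Functions}

\begin{proof}[Proof of Theorem~\ref{thm:sm}]
For any schedule, $L$-smoothness gives
\begin{equation}\label{eq:first}
\|\bar\h_k-\nabla G(\x(t_{k-1}),\bar\Bl_k)\|\le L\delta_k.
\end{equation}
Use the schedule of Theorem~\ref{thm:ns} with $\delta=\omega/L$. By Lemma~\ref{lem:main}(c), the $L^2$ norm of $\nabla G(\hat\x,\hat\Bl)$ is at most $56\omega\le\epsilon$. The other claims follow from Theorem~\ref{thm:ns}.
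\end{proof}

\subsection{Proof for Second-Order Smooth Functions}

\begin{proof}[Proof of Theorem~\ref{thm:hess}]
Let $\rho=\omega^2/(L\Gamma\ell)$ and $\bar\delta=\sqrt{\omega/L_2}$. Take $\delta_k=\min\{k\rho,\bar\delta\}$, $t_*=\delta_1$, and
\[
\Lambda_k=\min\{L\delta_k,2\Gamma\},\qquad
K=\Big\lceil\frac{2\Delta}{\omega\bar\delta}+\sqrt{\frac{2\Delta}{\omega\rho}}+4\log\frac\Gamma\omega\Big\rceil.
\]
The ratio $\delta_k/k$ is non-increasing. Therefore
\begin{equation}\label{eq:lin}
t_{k-1}\ge\frac{(k-1)\delta_k}2,\qquad t_k\ge\frac{(k+1)\delta_k}2,\qquad \delta_k\le k\delta_1.
\end{equation}
The middle inequality shows that the schedule is admissible, because $\sum_k4/(k+1)^2<4$ and $t_K\ge K\delta_K/2$. The query counts follow from \eqref{eq:cost}. Let $\bar\x_k$ be the time average of $\x(t)$ over block $k$.

\emph{Harmlessness.} Work on the event of Lemma~\ref{lem:main}(a). Only the modified outputs need checking. If $2\Gamma/\omega<k\le\hat n$, then \eqref{eq:lin} gives
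\[
f_s(\bar\x_k)\le f_s(\x(t_{k-1}))+\Gamma\delta_k\le f_s(\x_0)-\omega(k-1)\delta_k+\Gamma\delta_k\le f_s(\x_0).
\]

\emph{Movement of the weights.} By \eqref{eq:lin}, $\delta_1+t_{k-1}\ge k\delta_k/4\ge\delta_k^2/(4\delta_1)$. Since $\delta_1\le\rho$, Lemma~\ref{lem:stab} gives
\[
J_k\le1+\frac{4\kappa\ell\rho}{\delta_k}=1+\frac{4\kappa\omega^2}{L\Gamma\delta_k},\qquad\text{so}\qquad
\Lambda_kJ_k\le2\Gamma+\frac{4\kappa\omega^2}\Gamma\le\frac{6\kappa\omega^2}\Gamma.
\]
Hence $\Lambda_kJ_k\Gamma/C\le6\omega$ and $\Lambda_k^2J_k/\kappa\le12\omega^2$. The second bound of Lemma~\ref{lem:stab} now yields
\[
\E[(\Lambda_kV_k)^2\mid\cF_{k-1}]^{1/2}\le(36+6\sqrt{12})\omega\le57\omega.
\]

\emph{Stationarity.} We compare $\bar\h_k$ with the gradient at the point returned for block $k$.

\textbf{Case I:} $k\le2\Gamma/\omega$. By \eqref{eq:first}, the difference is at most $Lk\rho\le2\omega/\ell\le\omega$.

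\textbf{Case II:} $k>2\Gamma/\omega$. Put $\mathbf d_s(t)=\nabla f_s(\x(t))-\nabla f_s(\bar\x_k)$, and write $\operatorname{avg}$ for the time average over the block. Then
\[
\bar\h_k-\nabla G(\bar\x_k,\bar\Bl_k)=\operatorname{avg}\sum_s(\lambda_s(t)-\bar\lambda_{k,s})\,\mathbf d_s(t)+\sum_s\bar\lambda_{k,s}\operatorname{avg}\mathbf d_s(t).
\]
The first term has norm at most $\Lambda_kV_k$, because $\|\mathbf d_s(t)\|\le\Lambda_k$. In the second term, the linear part $\nabla^2f_s(\bar\x_k)(\x(t)-\bar\x_k)$ of $\mathbf d_s(t)$ averages to zero. So that term has norm at most $L_2\delta_k^2/2\le\omega$.

In both cases, $\|\nabla G(\hat\x,\hat\Bl)\|\le\|\bar\h_{\hat k}\|+\Lambda_{\hat k}V_{\hat k}+\omega$ on $\mathcal E$. By Lemma~\ref{lem:main}(c) and (d), the $L^2$ norm of $\nabla G(\hat\x,\hat\Bl)$ is at most $(54+36\cdot57+1+1)\omega=2108\,\omega\le\epsilon$.
\end{proof}

\subsection{Proof of the Lower Bound}

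The argument combines a second-moment bound for the full queries with an adaptive sensing bound in the style of \citet{acd} for the BPs.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $\varphi:\R\to\R$ be smooth and odd, with $0\le\varphi'\le1$, $\varphi'=1$ on $[-\delta,\delta]$, and $|\varphi|\le2\delta$. Take $x_0=0$ and
\[
f_s(x,\xi)=\xi_s\varphi(x),\qquad \xi\sim\mathcal N\big(\bm\theta,\tfrac{\Gamma^2}4I_S\big).
\]
In instance $0$, every $\theta_s$ equals $2\epsilon$. Instance $j\in[S]$ differs only in that $\theta_j=-2\epsilon$. Both assumptions hold, because $\E\xi_s^2\le\Gamma^2$ and $|f_s|\le4\delta\epsilon$.

In instance $0$ we have $P_\delta(0)=2\epsilon$, so the output $0$ is wrong. In every other instance, $0$ is the only harmless point. Let $\PP_j$ be the law of the transcript and the algorithm's randomness in instance $j$, and let $\bar\PP=\frac1S\sum_{j\ge1}\PP_j$. Then $\operatorname{TV}(\PP_0,\bar\PP)\ge1/3$.

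We may give the algorithm all $N$ full samples at the start. We may also assume that each BP uses a vector $\w$ with $\|\w\|=1$ and reveals $\ip\w\xi$. Put $\mu=8\epsilon/\Gamma$ and $\gamma=(e^{N\mu^2}/S)^{1/2}$. Let $\mathcal L_j$ be the likelihood ratio of the full samples in instance $j$ against instance $0$. Under $\PP_0$ these ratios are independent, with mean $1$ and second moment $e^{N\mu^2}$.

Let $\mathbb Q$ be the law in which the full samples follow $\bar\PP$ and the BPs are answered from instance $0$. Then
\[
\operatorname{TV}(\PP_0,\mathbb Q)=\tfrac12\,\E_0\Big|\tfrac1S\sum_j\mathcal L_j-1\Big|\le\gamma/2.
\]
Given the full samples, $\bar\PP$ is a mixture of the instances with weights $\pi_j=\mathcal L_j/\sum_i\mathcal L_i$. A BP with vector $\w$ contributes $\mu^2w_j^2/2$ to the Kullback--Leibler divergence from instance $0$ to instance $j$. Also $\sum_j\pi_jw_j^2\le\max_j\pi_j$. Convexity and the chain rule give
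\[
\operatorname{KL}(\mathbb Q\,\|\,\bar\PP)\le\frac{T\mu^2}2\,\E_{\bar\PP}\max_j\pi_j.
\]
Moreover,
\[
\E_{\bar\PP}\max_j\pi_j=\frac1S\,\E_0\max_j\mathcal L_j\le\frac1S\Big(\sum_j\E_0\mathcal L_j^2\Big)^{1/2}=\gamma.
\]
By Pinsker's inequality, $\frac13\le\frac\gamma2+\frac12\sqrt{T\mu^2\gamma}$.

If $N<\Gamma^2\log S/(128\epsilon^2)$, then $\gamma\le S^{-1/4}\le1/3$. Hence $T\mu^2\gamma\ge1/9$, which gives $T\ge S^{1/4}\Gamma^2/(576\epsilon^2)$.

If $N=0$, then $\mathbb Q=\PP_0$ and $\pi_j=1/S$. The same argument gives $\frac13\le\frac12\sqrt{T\mu^2/S}$, that is, $T\ge S\Gamma^2/(144\epsilon^2)$.
\end{proof}

\end{document}
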